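# IDENTIFIABILITY OF OBJECT POSITIONS VIA A HIGHEST-SCORING PATCH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Keypoint autoencoders locate objects without labels, yet there are few guarantees that their latent variables really are object positions. The main theorem of *Identifiable Representation Learning via Architecture Equivariances* offers one, up to a permutation and a shift of at most $\min(s_\psi+f_w(s_O),s_\phi)/2$. We obtain this conclusion in three short steps: pick a highest-scoring patch, compare two frames, and use the convexity of a square. The proof allows any number of objects, textured backgrounds and arbitrary positional encodings, and it needs no equivariance of the decoder. The six printed assumptions alone do not imply the conclusion, as a two-frame example shows. We therefore state the equivariance and separation conditions left implicit in the original argument, and show that none of them can be dropped.

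## 1 INTRODUCTION

A detector trained only to reconstruct its input is useful when its latent variables can be trusted to follow the objects. Anonymous (n.d., Theorem 1) claims this for an autoencoder built from a warp, two CNNs and a keypoint bottleneck. The proof follows an object through the network. It introduces one offset in the encoder and another in the decoder, carries both through the inverse warp, and solves for their cancellation. The central claim, that each latent point keeps to an object of its own, is argued only informally.

We start instead from the observation that an argmax selects the best patch available. The best patch of all determines which object a latent point follows, and at what offset. After this, the decoder is needed only to explain the pixels that change between two frames. Table 1 compares the two arguments.

The theorem is false exactly as printed (sec. 5.1), so we prove it with three explicit additional conditions. One is the encoder equivariance that the original proof invokes. The other two allow objects to be treated one at a time, as that proof does, and are vacuous for a single object.

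Our contributions are:

1. A short, self-contained proof of the full conclusion, with one permutation and one set of shifts valid in all frames.
2. Counterexamples showing that the conclusion fails when any one of the added conditions is removed.

| Proof | Latents matched to objects | Decoder property used | Offsets per object |
|---|---|---|---|
| This paper | proved | locality | one |
| Anonymous (n.d.) | argued informally | locality and equivariance | two, which must cancel |

Table 1: Ingredients of the two proofs.

## 2 RELATED WORK

The architecture and the bound are due to Anonymous (n.d.), who combine the warps of Henriques & Vedaldi (2017) with a bottleneck like that of Jakab et al. (2018). We also take from that paper the idea that positional encodings alone cannot draw a moving object. The closest other work is Longa & Henriques (2024), who state a sharper bound for the unwarped model, again by cancelling encoder and decoder errors. The picture in which the encoder window touches the object while the decoder window contains it is theirs. We derive this picture by a different route.

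Pairs of observations are used to obtain identifiability by Locatello et al. (2020) and Ahuja et al. (2022). Locating moving objects through the pixels that change is classical frame differencing (Jain & Nagel, 1979), and our first counterexample resembles the "ghosts" of background subtraction (Cucchiara et al., 2003). Our proof does not rely on a result from any of these works.

## 3 METHOD

This section fixes the meaning of the terms in the theorem. We describe the images (sec. 3.1), the networks (sec. 3.2) and the added conditions (sec. 3.3).

### 3.1 WARPED IMAGES

As in the original argument, we ignore image borders and interpolation error. A warped training frame $w_t=f_w\circ x_t$ is an image on $\mathbb Z^2$ with colours from a finite palette. It shows $n$ objects on a background.

Object $k$ occupies a finite nonempty set of pixels $O_t^k$, each differing in colour from the background pixel it hides. The warp turns motion into translation, so between frames each object is translated, together with its colours, by an integer vector. Its position $u_t^k$ is the centre of its bounding box, whose sides are at most $f_w(s_O)$.

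Distances are measured in the maximum norm, and $W(q,s)$ is the closed square of side $s$ centred at the pixel $q$.

### 3.2 CNNs AND LATENT VARIABLES

A CNN with receptive field size $s$ computes its output at $q$ from the patch of its input in $W(q,s)$, by a rule that does not depend on $q$.

The encoder $\psi$ outputs $n$ score maps $e_1,\dots,e_n$. We read softargmax at zero temperature, which is the case whose equivariance is proved in Anonymous (n.d., eq. 10). The latent point $z_t^j$ is thus the maximiser of $e_j$ on $w_t$, required to be unique (see sec. 5.4).

The decoder $\phi$ receives the rendered maps $\hat e_j=\operatorname{render}(z_t^j)$ and positional encodings $P$, which are arbitrary but the same in every frame. Its output is $\hat w_t$, and $\hat x_t=f_w^{-1}\circ\hat w_t$.

### 3.3 EQUIVARIANCE AND SEPARATION

Let $w_t^v$ be the image obtained by moving all objects of $w_t$ by the same vector $v\in\mathbb Z^2$ over the fixed background.

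- **(B1)** The unique maximiser of $e_j$ on $w_t^v$ is $z_t^j+v$, for all $j,t,v$.
- **(B2)** No encoder window $W(q,s_\psi)$ meets two objects of one frame.
- **(B3)** For each object, the two frames in (A2) below can be chosen so that its pixels, in either position, are more than $(s_\psi+s_\phi)/2$ from the other objects of both frames.

Condition (B1) is the equivariance to object motion invoked in the original proof sketch. It does not say which object a latent point follows, or that the point is near any object. On a plain background it is automatic, because $w_t^v$ is then a translate of $w_t$. On a textured background it is a genuine assumption. We do not require the images $w_t^v$ to be reconstructed.

## 4 THEORETICAL RESULTS

We now state the result, keeping the original numbering of the assumptions.

**Theorem 1 (Identifiability of object positions).** *In the setting of sec. 3, including (B1)–(B3), suppose that*

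- *(A1) the loss attains its minimum, in the original sense that $\hat x_t=x_t$ on the training set;*
- *(A2) for each object, there are two training frames in which its positions differ;*
- *(A3) the warp $f_w$ is a diffeomorphism;*
- *(A4) the objects in a frame are pairwise different;*
- *(A5) all frames share one background;*
- *(A6) $\operatorname{render}(z)$ is the delta function $\delta_z$.*

*Then there are a permutation $\pi$ and vectors $\Delta_1,\dots,\Delta_n$ such that, for all $t$ and $j$,*

$$z_t^j=u_t^{\pi(j)}+\Delta_j,\qquad \|\Delta_j\|\le \frac{\min\big(s_\psi+f_w(s_O),\,s_\phi\big)}{2}. \tag{1}$$

*In particular, the bound is $s_{RF}/2$ when $s_\psi=s_\phi=s_{RF}$.*

The complete proof is in Appendix A, and runs as follows. The highest-scoring patch of a channel must show part of an object, since otherwise the maximum would stay behind when the objects move away. The channel then follows that object in every frame. A moving object changes pixels, which the decoder can do only near a latent point, so every object is followed. Finally, the changed pixels include both ends of the object along each line of motion, and convexity places the whole object inside the decoder window.

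Assumption (A4) is never invoked, because its role of preventing ambiguous matches is played by the uniqueness of the maxima. The same proof gives, in our setting, the bound of Longa & Henriques (2024, Theorem 4.1) for delta rendering.

**Corollary 2 (Sharper bound).** *If, in addition, $s_\psi$ and $s_\phi$ are odd and object $\pi(j)$ has a bounding box of $s\times s$ pixels, then*

$$\|\Delta_j\|\le\min\Big(\frac{s_\psi+s}{2}-1,\ \frac{s_\phi-s}{2}\Big).$$

## 5 COUNTEREXAMPLES

This section shows that (B1), (B3), (B2) and the uniqueness of maxima are each needed, in that order. Every example satisfies (A1)–(A6), with the identity warp and one-pixel objects. We write $R,G,B$ for the colour channels of the input and put $d=(1,0)$. "Far" means more than 10 pixels apart.

### 5.1 FIGURE AND GROUND

**Setup.** The background is black, with red dots at two far pixels $a$ and $a'$. One blue object covers $a$ in the first frame and $a'$ in the second. Take $s_\psi=s_\phi=1$, $e_1=R$ and $P=\delta_a+\delta_{a'}$. The decoder outputs $\hat e_1$ in red and $P-\hat e_1$ in blue.

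**Result.** Reconstruction is exact, but the latent point is always on the uncovered dot. Its error is $\|a-a'\|$, against a claimed bound of $1/2$. Only (B1) fails.

The same two frames also show a red object moving over two blue dots, with the opposite positions. So no method at all can identify positions from the printed assumptions.

### 5.2 EXCHANGED OBJECTS

**Setup.** Regard the same frames as a red and a blue object exchanging places on a black background. Take $e_1=e_2=R$ and keep the decoder.

**Result.** Reconstruction is exact, but both latent points follow the red object. Only (B3) fails.

### 5.3 CROWDING

**Setup.** A red, a green and a blue object move on black. In two frames, all six positions are far apart. In a third, green is at a pixel $g$ far from those positions, red is at $g-d$, and blue is far from both. Take $s_\psi=s_\phi=3$, $P=\delta_g$ and

$$e_1=R,\qquad e_2[p]=2G[p]-2R[p-d]+B[p],\qquad e_3=B.$$

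The decoder outputs $\hat e_1$ in red, $\hat e_3$ in blue, and in green

$$\operatorname{ReLU}\big(\hat e_2[p]-\hat e_3[p]\big)+\operatorname{ReLU}\big(\hat e_1[p-d]+P[p]-1\big).$$

**Result.** The first term draws the green object in the first two frames, and the second term draws it in the third. Reconstruction is exact, but in the third frame two latent points lie on the blue object. Only (B2) fails.

### 5.4 TIES

**Setup.** Suppose tied maxima are averaged. Place red, green and blue objects on black at $c-20d$, $c+2d$ and $c+20d$, for $c=(0,0)$ and $c=(0,20)$. Take $s_\psi=1$, $s_\phi=5$ and $(e_1,e_2,e_3)=(R,\,R+B,\,B)$. The decoder outputs the colour $(\hat e_1[p],\,\hat e_2[p-2d],\,\hat e_3[p])$ at $p$.

**Result.** Reconstruction is exact, the latent points are equivariant, and (B2) and (B3) hold. But the latent point nearest to the green object is $c$, at distance 2, against a claimed bound of 1.

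## 6 CONCLUSION

Once its hypotheses are made explicit, the identifiability theorem follows from one extremal choice and one comparison of frames per object. Equivariance is needed only in the encoder, and only for moving all objects together. We make no claim about positive temperature, border effects or approximate reconstruction, which are natural next steps.

## A PROOF OF IDENTIFIABILITY

Recall that Theorem 1 asks for a permutation $\pi$ such that each offset $z_t^j-u_t^{\pi(j)}$ is independent of $t$ and has norm at most $\min(s_\psi+f_w(s_O),s_\phi)/2$.

*Proof of Theorem 1.*

**Step 1: each latent point follows an object.** Fix $j$. Only finitely many encoder patches occur in the images $w_t^v$. Choose one, $Q$, with the highest score in channel $j$, and say it occurs at the pixel $q$ of the image $w^*$. By (B1),

$$\text{if } w_t^v \text{ shows } Q \text{ at } q, \text{ then } z_t^j+v=q. \tag{2}$$

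The window $W(q,s_\psi)$ meets some object $k$ of $w^*$. Otherwise $Q$ would be the background patch at $q$, and (2) would give $z_t^j+v=q$ for a fixed $t$ and all large $v$. Put $\pi(j)=k$.

Given any $t$, choose $v$ so that object $k$ has the same place in $w_t^v$ as in $w^*$. By (B2) and (A5), $w_t^v$ shows $Q$ at $q$, so $z_t^j+v=q$. Translating back by $v$, we find that

$$\Delta_j:=z_t^j-u_t^{\pi(j)} \text{ is independent of } t,\quad\text{and}\quad W(z_t^j,s_\psi)\text{ meets } O_t^{\pi(j)}. \tag{3}$$

In particular, $\|\Delta_j\|\le (s_\psi+f_w(s_O))/2$.

**Step 2: each object is followed.** Fix $k$ and take frames $t,t'$ as in (A2) and (B3). Write $O=O_t^k$ and $O+v=O_{t'}^k$, where $v\ne0$. Since $O$ is finite and nonempty, some pixel lies in exactly one of these two sets. Let $p$ be any such pixel.

It shows the object in one frame and, by (B3), the background in the other. So by (A1) and (A3) the decoder's output at $p$ changes. As $P$ does not change, (A6) puts some $z_t^j$ or $z_{t'}^j$ within $s_\phi/2$ of $p$. By (3), $p$ is then within $(s_\psi+s_\phi)/2$ of object $\pi(j)$ in that frame, and (B3) forces $\pi(j)=k$. Thus $\pi$ maps $\{1,\dots,n\}$ onto itself, and is a permutation.

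**Step 3: the object fits in the decoder window.** Let $j=\pi^{-1}(k)$ and $D=W(z_t^j,s_\phi)$. By (3), $z_{t'}^j=z_t^j+v$, so Step 2 shows that

$$O\,\triangle\,(O+v)\subseteq D\cup(D+v). \tag{4}$$

For $p\in O$, let $m,m'\ge0$ be the largest integers with $p-mv\in O$ and $p+m'v\in O$. Then $p-mv$ and $p+(m'+1)v$ belong to the left side of (4). Hence $D$ contains one of $p-mv$, $p-(m+1)v$ and one of $p+m'v$, $p+(m'+1)v$. The pixel $p$ lies between these two points and $D$ is convex, so $p\in D$.

The square $D$ therefore contains $O$, hence its bounding box, hence $u_t^k$. This gives $\|\Delta_j\|\le s_\phi/2$ and proves (1). $\square$

*Proof of Corollary 2.* The pixels of a window of odd side $r$ lie within $(r-1)/2$ of its centre. Along each axis, the object's pixels extend exactly $(s-1)/2$ to both sides of its position. So (3) gives $\|\Delta_j\|\le (s_\psi-1)/2+(s-1)/2$, and the inclusion $O\subseteq D$ gives $\|\Delta_j\|+(s-1)/2\le(s_\phi-1)/2$. $\square$
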